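\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\operatorname{poly}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\None}{\textnormal{\textsc{None}}}
\newcommand{\Augment}{\textnormal{\textsc{Augment}}}

\title{Fair Diversity Maximization via Recursive Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fair diversity maximization asks for a prescribed number of points from each of $m$ groups in a metric space, such that the two closest chosen points are as far apart as possible. Ansari et al.\ recently proved that the problem has a polynomial-time $4$-approximation for every constant $m$. Their proof uses the Steinitz lemma to bound the size of a local exchange.

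We give a short elementary proof of their theorem. A nine-line recursive procedure enlarges the solution by one point. Its analysis is an induction on the number of groups, using only the pigeonhole principle and the triangle inequality. The argument in fact yields a $2$-approximation in time $n^{O(m)}$. This factor is optimal unless $\mathrm{P}=\mathrm{NP}$, and obtaining it answers a question of Ansari et al.
\end{abstract}

% ----------------------------- Introduction --------------------------

\section{Introduction}

A small summary of a large dataset is most useful when its items do not resemble one another. Max-min diversity expresses this goal by asking for $k$ points whose smallest pairwise distance is large. When the data come from several groups, such as classes, sources, or populations, the summary should also give each group its share. This leads to Fair Diversity Maximization, where $n$ points are divided into $m$ groups and group $i$ must contribute exactly $k_i$ of the $k$ selected points.

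Moumoulidou et al.~\cite{MMM21} introduced the problem and gave a $(3m-1)$-approximation, and Addanki et al.~\cite{AMMM22} lowered the factor to $m+1$. The main theorem of a recent paper by Ansari et al.~\cite{AAB26} replaces these factors by an absolute constant.

\begin{theorem}[Ansari et al.~\cite{AAB26}]\label{thm:four}
For every fixed $m$, there is a polynomial-time $4$-approximation algorithm for fair diversity maximization with $m$ groups.
\end{theorem}

They also reached the factor $2$ for two groups by a separate argument, and asked whether it can be reached for every fixed $m$.

\subsection{Our Contributions}

We give a simpler, self-contained proof of Theorem~\ref{thm:four}. It works with a single distance threshold where the original proof needs two, and for this reason it proves a stronger statement.

\begin{theorem}\label{thm:two}
There is a deterministic $2$-approximation algorithm for fair diversity maximization that runs in time $n^{O(m)}$.
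\end{theorem}

Nothing is assumed about the metric or the size of the quotas. Thus Theorem~\ref{thm:two} contains both Theorem~\ref{thm:four} and the two-group result of~\cite{AAB26}, and it answers the question above. Any factor below $2$ is NP-hard to achieve, already for one group~\cite{RRT94}. Table~\ref{table:summary} compares the recent constant-factor guarantees.

\begin{table}[t]
\centering
\caption{Recent constant-factor algorithms that meet all quotas exactly in general metrics.}
\label{table:summary}
\vspace*{1em}
\begin{tabular}{llll}
\toprule
\bf Groups & \bf Factor & \bf Running Time & \bf Reference\\
\midrule
any $m$ & $6$ & $2^{O(m2^m)}\poly(n)$ & \cite{MNS26}\\
any $m$ & $4$ & $2^{O(k)}\poly(n)$ & \cite{MTW26}\\
any $m$ & $4$ & $n^{O((2m+1)^m)}$ & \cite{AAB26}\\
$m=2$ & $2$ & $\poly(n)$ & \cite{AAB26}\\
\midrule
any $m$ & $2$ & $n^{O(m)}$ & This work\\
\bottomrule
\end{tabular}
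\end{table}

\subsection{Technical Overview}

\paragraph{Doing without small exchanges.}
The proof in~\cite{AAB26} shows that a solution containing a close pair can be improved by an exchange whose size depends only on $m$. It keeps points of the same group twice as far apart as the target diversity, and encodes the effect of each insertion as an integer vector. It then proves that a minimal exchange has small entries and is exactly balanced, and bounds its size by the Steinitz lemma. We need none of these steps, because we do not bound the size of an exchange. We bound only the depth of the recursion that finds it.

\paragraph{A recursion on groups.}
Suppose that we want one more point from a set $I$ of groups. Take a candidate $p$ from these groups that is far from all of their selected points. Any selected point $q$ that blocks $p$ must belong to a \emph{new} group. We add that group to $I$ and recursively ask for one more point, forbidding insertions near $p$. If the gain is in one of the original groups, we are done. Otherwise the group of $q$ has a point to spare, so we delete $q$, and $p$ has fewer blockers. Each level adds a group, so there are at most $m$ levels.

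\paragraph{Why the recursion succeeds.}
With so few levels we can try every candidate at each of them, and the analysis may follow a candidate that belongs to an optimal solution. One exists by the pigeonhole principle. Forbidding its neighborhood excludes no other point of that solution, so the same count works at the next level.

\subsection{Related Work}

Making room for a point by relocating its blockers is the idea of Haxell's alternating-tree argument~\cite{Hax95}; see Graf and Haxell~\cite{GH20} for an algorithmic treatment. Mestre, Trinh, and Wirth~\cite{MTW26} brought this idea to fair diversity maximization, and their algorithm is the closest to ours. It also grows the solution one point at a time and swaps blockers for points of the same group. They obtain candidates from a linear program and prove termination with a lexicographic potential, which gives a time bound exponential in~$k$.

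Mahabadi, Narayanan, and Sivashankar~\cite{MNS26} obtained a $6$-approximation from exchanges of bounded size. They sparsify each group and show that a minimal exchange forms a tree in which no group repeats along a path from the root. Our depth bound is a counterpart of this fact.

Our pigeonhole step is the one behind the greedy algorithm for a single group~\cite{RRT94}. It also appears in the two-group algorithm of~\cite{AAB26}, which likewise tries all candidates and is analyzed by following an optimal one. What we add to these ideas is a recursion that gains a group at every level by construction, and in which an optimal candidate can be guessed at every level.

% ---------------------------- Preliminaries --------------------------

\section{Preliminaries}

We work in a metric space $(X,d)$ with $n$ points. The \emph{diversity} $\div(S)$ of a set $S\subseteq X$ is the smallest distance between two distinct points of $S$, or $\infty$ if $|S|\le 1$.

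\begin{problem}[Fair Diversity Maximization]
The input is a partition of $X$ into groups $X_1,\dots,X_m$, together with integer quotas $1\le k_i\le |X_i|$ whose sum is $k$. Call $S\subseteq X$ \emph{fair} if it has exactly $k_i$ points in each $X_i$. Find a fair set of largest diversity.
\end{problem}

Fix an optimal solution $S^*$, call its elements \emph{optimal points}, and put $\OPT=\div(S^*)$. A $\rho$-approximation must return a fair set of diversity at least $\OPT/\rho$. We assume $k\ge2$ and $\OPT>0$, since otherwise every fair set is optimal.

As in~\cite{AAB26}, the \emph{color} $c(p)$ of a point $p$ is the index of its group. For any $A\subseteq X$, color $i$, and set of colors $I\subseteq[m]$, we write $A_i=A\cap X_i$ and $A_I=\bigcup_{i\in I}A_i$. The next definition depends on a number $\mu>0$, our guess for $\OPT$.

\begin{definition}[Balls and Separation]
For $p\in X$ and $A\subseteq X$, let
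\[
B(p)=\{v\in X: d(p,v)<\mu/2\}
\qquad\text{and}\qquad
B(A)=\bigcup_{a\in A}B(a).
\]
The set $A$ is \emph{separated} if $\div(A)\ge\mu/2$.
\end{definition}

Note that $p\in B(p)$, and that $q\in B(p)$ exactly when $p\in B(q)$. The triangle inequality is needed only for the following standard fact.

\begin{lemma}\label{lem:ball}
If $\mu\le\OPT$, then every ball $B(p)$ contains at most one optimal point.
\end{lemma}

\begin{proof}
Any two points of $B(p)$ are at distance less than $\mu/2+\mu/2\le\OPT$.
\end{proof}

% ---------------------------- Framework ---------------------------

\section{Augmentation Framework}

This section reduces the problem to the task of enlarging a separated set by one point.

\begin{definition}[Augmentation]
Let $S$ be separated, let $I\subseteq[m]$ be nonempty, and let $U\subseteq X$. An \emph{$(I,U)$-augmentation} of $S$ is a separated set $T$ such that
\begin{itemize}
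\item $S_I\subseteq T\subseteq S\cup U$, and
\item for some $j\in I$, called the \emph{gained color}, $|T_j|=|S_j|+1$ and $|T_i|=|S_i|$ for all $i\ne j$.
\end{itemize}
\end{definition}

In words, the selected points with colors in $I$ stay in place, the others may be replaced by points of the same color, and all new points come from $U$. Algorithm~\ref{alg:main} builds a solution using a subroutine $\Augment(S,I,U)$, which either returns an $(I,U)$-augmentation of $S$ or \emph{fails} by returning $\None$.

\begin{algorithm}[ht]
\caption{\textsc{Augmentation Framework}}
\label{alg:main}
\begin{algorithmic}[1]
\Require An instance and a guess $\mu>0$
\Ensure A fair separated set, or $\None$
\State $S\gets\emptyset$
\While{some color $i$ has $|S_i|<k_i$}
  \State $S\gets\Augment(S,\{i\},X)$
  \State \textbf{if} $S=\None$ \textbf{then return} $\None$
\EndWhile
\State \Return $S$
\end{algorithmic}
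\end{algorithm}

\begin{lemma}\label{lem:framework}
Suppose that such a subroutine runs in time $n^{O(m)}$ for every $\mu>0$, and that none of the calls made directly by Algorithm~\ref{alg:main} fails when $\mu=\OPT$. Then a $2$-approximation can be computed in time $n^{O(m)}$.
\end{lemma}

\begin{proof}
A successful iteration keeps $S$ separated, adds one to a color count that is below its quota, and leaves the other counts unchanged. Hence, within $k$ iterations, Algorithm~\ref{alg:main} either fails or returns a fair set of diversity at least $\mu/2$. Run it with each of the at most $n^2$ positive pairwise distances as $\mu$, and keep the most diverse set returned. One of these runs has $\mu=\OPT$, and that run does not fail.
\end{proof}

% ---------------------------- Constant Groups ---------------------------

\section{Tight Bound for any Constant $m$}

Algorithm~\ref{alg:augment} implements $\Augment$. Its unspecified choices may follow any fixed order on $X$. We first show that any set it returns is an augmentation, and then that it does return a set when we need one.

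\begin{algorithm}[ht]
\caption{$\Augment(S,I,U)$}
\label{alg:augment}
\begin{algorithmic}[1]
\Require A separated set $S$, a nonempty set $I\subseteq[m]$, and a set $U\subseteq X$
\Ensure An $(I,U)$-augmentation of $S$, or $\None$
\For{each $p\in U_I\setminus B(S_I)$} \label{line:for}
  \State $T\gets S$
  \While{there is a point $q\in T\cap B(p)$} \label{line:while}
    \State $T'\gets\Augment\bigl(T,\ I\cup\{c(q)\},\ U\setminus B(p)\bigr)$ \label{line:call}
    \State \textbf{if} $T'=\None$ \textbf{then} abandon $p$ and continue the \textbf{for} loop
    \State \textbf{if} $|T'_I|>|T_I|$ \textbf{then return} $T'$ \label{line:early}
    \State $T\gets T'\setminus\{q\}$ \label{line:delete}
  \EndWhile
  \State \Return $T\cup\{p\}$ \label{line:insert}
\EndFor
\State \Return $\None$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sound}
For every $\mu>0$, Algorithm~\ref{alg:augment} runs in time $n^{O(m)}$ and returns either $\None$ or an $(I,U)$-augmentation of $S$. Moreover, whenever line~\ref{line:while} is reached,
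\begin{equation}\label{eq:inv}
T\text{ is separated},\qquad S_I\subseteq T\subseteq S\cup U,\qquad |T_i|=|S_i|\ \text{ for all } i\in[m],
\end{equation}
and any point $q$ chosen there has $c(q)\notin I$.
\end{lemma}

\begin{proof}
We use induction on $m-|I|$. Fix a candidate $p$ from line~\ref{line:for}. Initially $T=S$, so \eqref{eq:inv} holds. Suppose that it holds when a point $q\in T\cap B(p)$ is chosen. Then $T_I=S_I$, and $q\notin S_I$ because $p\notin B(S_I)$. Hence $c(q)\notin I$. In particular, no recursive call is made in the base case $I=[m]$.

Put $J=I\cup\{c(q)\}$. By induction, the call in line~\ref{line:call} either fails, and $p$ is abandoned, or returns a $(J,U\setminus B(p))$-augmentation $T'$ of $T$. In the latter case $T'$ is separated and
\[
S_I\cup\{q\}\ \subseteq\ T_J\ \subseteq\ T'\ \subseteq\ T\cup(U\setminus B(p))\ \subseteq\ S\cup U .
\]
If the gained color is in $I$, then $T'$ is an $(I,U)$-augmentation of $S$, and line~\ref{line:early} returns it. Otherwise the gained color is $c(q)$, and deleting $q$ in line~\ref{line:delete} restores~\eqref{eq:inv}. This iteration has removed $q$ from $T$ and added no point of $B(p)$, so $|T\cap B(p)|$ has decreased.

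The while loop therefore makes at most $n$ iterations for each $p$. If line~\ref{line:insert} is reached, then $T\cap B(p)=\emptyset$, so $p\notin T$ and $T\cup\{p\}$ is separated. By \eqref{eq:inv} and $p\in U_I$, this set is an $(I,U)$-augmentation of $S$.

Finally, each call does polynomial work of its own and directly makes at most $n^2$ recursive calls. The recursion has at most $m$ levels, so the total time is $n^{O(m)}$.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $\mu\le\OPT$ and let $S$ be separated. Then $\Augment(S,I,U)$ does not fail, provided that
\begin{enumerate}
\item[(a)] $|S_i|\le k_i$ for every color $i$, with strict inequality for some $i\in I$, and
\item[(b)] $S^*\subseteq U\cup B(S_I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We again use induction on $m-|I|$. By Lemma~\ref{lem:ball}, the set $B(S_I)$ contains at most $|S_I|$ optimal points, and $|S_I|<|S^*_I|$ by~(a). So there is a point $p\in S^*_I\setminus B(S_I)$. By~(b) it lies in $U$, and hence it is a candidate in line~\ref{line:for}. The algorithm fails only after abandoning every candidate, so it is enough to show that no recursive call made for this $p$ fails.

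Such a call has the form $\Augment(T,J,U\setminus B(p))$, where $q\in T\cap B(p)$ and $J=I\cup\{c(q)\}$. By Lemma~\ref{lem:sound}, the set $T$ satisfies~\eqref{eq:inv} and $J$ is strictly larger than $I$. (In the base case $I=[m]$ there is thus no call to consider.) Condition~(a) holds for this call because $T$ has the same color counts as $S$ and $J\supseteq I$.

For~(b), note that $B(S_I)\subseteq B(T_J)$, so we need only check the optimal points removed from $U$. By Lemma~\ref{lem:ball}, the only optimal point in $B(p)$ is $p$ itself, and $p\in B(q)\subseteq B(T_J)$. Hence $S^*\subseteq(U\setminus B(p))\cup B(T_J)$, and by induction the call does not fail.
\end{proof}

Every call $\Augment(S,\{i\},X)$ in Algorithm~\ref{alg:main} satisfies~(a), since no quota is ever exceeded and $|S_i|<k_i$. It satisfies~(b) because $U=X$. Lemmas~\ref{lem:sound} and~\ref{lem:complete} therefore supply the hypotheses of Lemma~\ref{lem:framework}. This proves Theorem~\ref{thm:two}, and with it Theorem~\ref{thm:four}.

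% ---------------------------- Conclusion --------------------------

\section{Conclusion}

We proved the theorem of Ansari et al.\ by a direct induction on the number of groups, and obtained the optimal factor $2$ for every fixed $m$ from the same argument. The exponent of our running time grows linearly with $m$. Our argument leaves open whether the factor $2$ can be reached in time $f(m)\poly(n)$, as the factor $6$ can~\cite{MNS26}. It also leaves open whether any constant factor can be reached in polynomial time when $m$ is part of the input.

\subsection*{AI use statement}

The algorithm, proofs, and text of this paper were produced by an AI system. Ideas taken from earlier work are credited in Section~1.3.

% ---------------------------- Bibliography --------------------------

\end{document}
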